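# Convergence of Distributed Interference Pricing with Any Number of Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pricing algorithms of Huang, Berry and Honig for power control in multi-channel wireless networks, assuming positive minimum powers and utilities with relative risk aversion in $[1,2]$. They proved that with two channels, and risk aversion in a strict subinterval, the primal algorithm converges under every asynchronous schedule. We show that this is false for three or more channels, and give conditions that restore convergence to the global optimum for any number of channels. Suppose that each user computes its new powers and prices together, from one interference measurement. The algorithm then converges when users update one at a time, without delays, in any order. It also converges geometrically, with no step size, when users update in parallel on periodic clocks with arbitrary fixed delays, provided that signals with a different period are time-averaged. The rate is explicit. For power-law utilities, this second result also allows separate power and price updates. Under the same periodic timing and update rules, the dual algorithm converges geometrically without synchronization or separation of time scales, for step sizes below an explicit bound that is independent of the delays.

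## 1 Introduction

When several wireless links share a wide band, each transmitter must divide a limited power budget among channels on which it disturbs its neighbors. Interference pricing coordinates these choices without a central controller. Each receiver announces, for each channel, its marginal loss from additional interference. Each transmitter then maximizes its own utility less the charges implied by the announced prices.

Here we ask when this procedure maximizes the total utility. Huang, Berry and Honig [1] (see also [2]) considered utilities whose relative risk aversion lies in a strict subinterval of $[1,2]$. Their Theorem 3 states that the *primal* algorithm converges under arbitrary asynchronous updates if there are two channels. The proof uses supermodularity, which is lost when a budget couples three channels. Their Theorem 6 treats any number of channels with a *dual* algorithm. It assumes that dual updates are synchronous, and that all powers and interference prices converge between consecutive dual updates.

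In related work, Shi, Berry and Honig [3] showed that total utility increases monotonically, also with multiple channels, if users update one at a time and all prices are current at every update. Scutari et al. [4] allow simultaneous updates, using either diminishing steps or damping matched to a network-wide Lipschitz constant. Delays can be handled in such methods by further reducing the step [5]. These results cover more utilities than ours, including nonconvex problems, but do not treat undamped parallel updates or undamped updates with outdated prices. A damped single-channel iteration is analyzed locally in [6]. Khan [7] obtains monotone synchronous updates for rate utilities by replacing the best response with the maximizer of a conjugate surrogate.

We prove four results for relative risk aversion in $[1,2]$. Call an update *joint* if a user computes its powers and prices from the same interference measurement.

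- For any number of channels, the undamped primal algorithm converges geometrically on periodic clocks with arbitrary phases and fixed delays, with time-averaging between unequal periods. This requires either joint updates or power-law utilities. The rate depends only on the timing and the largest interference-to-noise ratio (Theorem 2).
- Without delays, joint updates made one at a time converge in any order, however old the other users' prices are. With half steps in decibels, and initial prices computed from the initial powers, updates may also coincide arbitrarily (Theorem 5).
- In the setting of Theorem 2, both simplifying assumptions on the dual algorithm can be removed, with an explicit step size (Theorem 6).
- Some restriction on the updates is necessary: Theorem 3 of [1] becomes false for every number of channels above two (Theorem 7).

The main tool is a $\chi^2$-type inequality for a best response under a power budget. We combine it with a dissipativity argument of the kind used for flow control and CDMA power control in [8,9].

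## 2 System Model

We use the model of [1], with $M\ge2$ users and $K$ channels. On channel $k$, the gain from transmitter $i$ to receiver $j$ is $h_{ij}^k>0$, the noise power is $n_0^k>0$, and user $i$ transmits with power $p_i^k$. The interference plus noise and the SINR of user $i$ are

$$J_i^k=n_0^k+\sum_{j\ne i}h_{ji}^kp_j^k,\qquad \gamma_i^k=\frac{h_{ii}^kp_i^k}{J_i^k}.$$

The problem is

$$\max_{\boldsymbol p_i\in\mathcal P_i\ \forall i}\ \sum_{i,k}u_i^k(\gamma_i^k),\qquad 
\mathcal P_i=\Big\{\boldsymbol p_i:\sum_kp_i^k\le P_i^{\max},\ p_i^k\ge P_i^{\min}\ \forall k\Big\},\tag{P1}$$

where $0<KP_i^{\min}<P_i^{\max}$. We omit user and channel indices when they are clear.

Throughout, each utility is twice continuously differentiable, with $u'>0$ and

$$1\le G(\gamma):=-\gamma u''(\gamma)/u'(\gamma)\le2\qquad(\gamma>0).$$

It is enough that this hold on the compact range of SINRs that the algorithms can produce, since $u$ can be continued outside that range with constant $G$. With $w(\gamma)=\gamma u'(\gamma)$, the condition says that

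$$w(\gamma)\text{ is nonincreasing and }\gamma w(\gamma)\text{ is nondecreasing.}\tag{1}$$

A *power-law* utility has $u'(\gamma)=\theta\gamma^{-1-g}$, where $\theta>0$ and $g\in[0,1]$ may depend on the user and channel. Examples are $\theta\log\gamma$ and $-\theta/\gamma$.

The interference price $-\partial u/\partial J$ of receiver $i$ is

$$\pi_i^k=w_i^k(\gamma_i^k)/J_i^k,\tag{2}$$

and transmitter $i$ pays $c_i^k=\sum_{j\ne i}h_{ij}^k\pi_j^k$ per unit of power. The KKT conditions of P1 are

$$w_i^k(\gamma_i^k)=p_i^k\,(c_i^k+\mu_i-\lambda_i^k),\tag{3}$$

where $\mu_i,\lambda_i^k\ge0$ satisfy complementary slackness for the budget and the minimum power, respectively.

Fix an optimal solution and its multipliers, and mark the associated quantities with a star. Define the ratios

$$x=p/p^*,\qquad v=\pi/\pi^*,\qquad a=J/J^*,\qquad b=c/c^*.$$

We measure their distance from one by

$$D(x)=\frac{(x-1)^2}{x}=x+\frac1x-2.$$

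This function is convex both in $x$ and in $\log x$, and $D(x)=D(1/x)$. Let

$$\mathrm{INR}=\max_{i,k}\frac{1}{n_0^k}\sum_{j\ne i}h_{ji}^kP_j^{\max},\qquad \rho=\frac{\mathrm{INR}}{1+\mathrm{INR}}<1.$$

On each channel, let $f_{ij}=p_i^*h_{ij}\pi_j^*$ be the payment from $i$ to $j$ at the optimum, and let $r_i=p_i^*(c_i^*+\mu_i^*)$. By (2) and (3),

$$\sum_{j\ne i}f_{ij}\le r_i,\qquad w_i^*\le r_i,\qquad \sum_{j\ne i}f_{ji}=w_i^*\Big(1-\frac{n_0}{J_i^*}\Big)\le\rho w_i^*.\tag{4}$$

**Lemma 1** *On any channel, let $J_i$ and $c_i$ be formed from arbitrary powers $p_j\in(0,P_j^{\max}]$ and prices $\pi_j>0$. Then*

$$w_i^*D(a_i)\le\rho\sum_{j\ne i}f_{ji}D(x_j),\qquad p_i^*c_i^*D(b_i)\le\sum_{j\ne i}f_{ij}D(v_j).$$

*Proof.* By the Cauchy–Schwarz inequality,

$$(J_i-J_i^*)^2\le(J_i-n_0)\sum_{j\neq i} h_{ji}p_j^*D(x_j),\qquad (c_i-c_i^*)^2\le c_i\sum_{j\ne i}h_{ij}\pi_j^*D(v_j).$$

Multiply these by $\pi_i^*/J_i$ and $p_i^*/c_i$, respectively, and use $(J_i-n_0)/J_i\le\rho$. ∎

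## 3 Asynchronous Distributed Pricing Algorithms

### 3.1 The Primal Algorithm

The primal asynchronous distributed pricing (PADP) algorithm of [1] is as follows.

**Algorithm 1 (PADP)**

1. *Initialization:* Start from any feasible powers and nonnegative prices.
2. *Power update:* Given $J_i^k$ and $c_i^k$ for all $k$, user $i$ selects the $\boldsymbol p_i\in\mathcal P_i$ that maximizes its surplus $\sum_k\big[u_i^k(h_{ii}^kp_i^k/J_i^k)-c_i^kp_i^k\big]$.
3. *Price update:* User $i$ resets $\pi_i^k$ according to (2).

In [1], each update recurs at arbitrary instants and uses the state just before that instant. A *joint update* is a power update together with the same user's $K$ price updates, computed from the new powers and the same values $J_i^k$. If there is no delay and no other user acts at that moment, this is just $K+1$ consecutive updates of Algorithm 1.

We first consider *periodic timing*. Each update runs on a clock with its own period $\tau>0$ and phase, and its output is held between ticks. Signals take their initial values for $t<0$. An update at time $t$ reads each power or price $z$ that it needs in one of two fixed ways:

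- it takes the average of $z$ over $[t-d-\tau,\,t-d]$; or
- if $z$ is also updated with period $\tau$, it may take the sample $z((t-d)^-)$.

The delay $d\ge0$ is constant in time, but may differ for every signal and reader. The quantities $J$ and $c$ are formed from these readings. Let $H$ be the largest value of $d+2\tau$.

**Theorem 2** *Consider any number of users and channels under periodic timing. Suppose that either*

*(a) all updates are joint, with one clock per user; or*

*(b) all utilities are power laws, and each power vector and each price has its own clock.*

*Then P1 has a unique solution, and from every initialization the PADP algorithm satisfies*

$$\|\boldsymbol p(t)-\boldsymbol p^*\|^2+\|\boldsymbol\pi(t)-\boldsymbol\pi^*\|^2=O(e^{-\beta t})\qquad\text{for every }0<\beta<\frac{\log(1/\rho)}{2H}.$$

*If in case (a) all users tick together and sample without delay, each round multiplies*

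$$V=\sum_{i,k}\big[r_i^kD(x_i^k)+w_i^{k*}D(v_i^k)\big]$$

*by at most $\rho$.*

In the last situation, $\lceil(1+\mathrm{INR})\log(1/\varepsilon)\rceil$ rounds multiply $V$ by at most $\varepsilon$, whatever the number of channels. With a common period and undelayed samples, case (b) is exactly the algorithm of [1] with equally spaced update times. In particular, it includes synchronous updates.

The proof needs two lemmas. The first bounds the error in a user's outputs by the error in its inputs.

**Lemma 3** *Let a user make a power update with positive inputs $J^k,c^k$ and budget multiplier $\mu$. Put $\Delta^k=2(\mu-\mu^*)(p^k-p^{k*})$. Then $\sum_k\Delta^k\ge0$, and the following hold on each channel.*

*(i) For a joint update,*

$$rD(x)+w^*D(v)+\Delta\le w^*D(a)+p^*c^*D(b).\tag{5}$$

*(ii) For a power-law utility,*

$$(r+gw^*)D(x)+\Delta\le gw^*D(a)+p^*c^*D(b).\tag{6}$$

*In this case, a price computed from any power and interference, with ratios $\hat x$ and $\hat a$, satisfies*

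$$D(v)\le gD(\hat x)+(1-g)D(\hat a).\tag{7}$$

*Proof.* The power update satisfies (3) with its own multipliers. Complementary slackness gives $\mu\sum_k(p^k-p^{k*})\ge0\ge\mu^*\sum_k(p^k-p^{k*})$, so $\sum_k\Delta^k\ge0$.

Fix a channel. We start from the identity

$$D(b)-D(x)-(x-1/x)(1-xb)=(1-xb)^2/b\ge0.$$

Multiplying by $p^*c^*$ and using (3) at both points gives

$$p^*c^*D(b)\ge p^*c^*D(x)+(x-1/x)\big[(w^*-w)+(\mu p-\mu^*p^*)+(\lambda^*p^*-\lambda p)\big].$$

If $\lambda^*>0$ then $x\ge1$, and if $\lambda>0$ then $x\le1$. The terms containing $\lambda^*$ and $\lambda$ are therefore nonnegative. Also,

$$(x-1/x)\mu p=\mu p^*(x^2-1)\ge2\mu(p-p^*),$$

$$-(x-1/x)\mu^*p^*=\mu^*p^*D(x)-2\mu^*(p-p^*).$$

With $\omega=w/w^*$, we obtain

$$rD(x)+w^*(x-1/x)(1-\omega)+\Delta\le p^*c^*D(b).\tag{8}$$

Let $s=\gamma^*/\gamma=a/x$. By (1), $\omega$ lies between $1$ and $s$. A joint update has $v=\omega/a$, so

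$$D(a)-D(v)+(x-1/x)(1-\omega)=(\omega-1)\Big[x\Big(\frac s\omega-1\Big)+\frac1x\Big(1-\frac1s\Big)\Big]\ge0.$$

Together with (8), this proves (5).

For a power law, $\omega=s^g$, and (6) follows from (8) once we show that

$$(x-1/x)(s^g-1)\le g\,[D(a)-D(x)].\tag{9}$$

Convexity of $D$ in $x$ and in $\log x$ shows that $D(a)-D(x)$ is at least $(x-1/x)(s-1)$ and at least $(x-1/x)\log s$. If $x\ge1$, combine the first bound with $s^g-1\le g(s-1)$. If $x<1$, combine the second with $s^g-1\ge g\log s$. This proves (9).

Finally, the price ratio is $v=\hat x^{-g}\hat a^{-(1-g)}$. Convexity in $\log x$ and the symmetry of $D$ give (7). ∎

After its first update, every power and price stays in a compact subset of $(0,\infty)$. Choose $t_0$ so that all first updates precede $t_0-H$. For $\beta\ge0$ and $T>t_0$, write

$$\langle\xi\rangle=\int_{t_0}^Te^{\beta t}\xi(t)\,dt,\qquad\Gamma=e^{\beta H}.$$

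Below, $C$ denotes constants that do not depend on $T$.

**Lemma 4** *Let $\hat z(t)$ be a given reader's latest reading of $z$. Then $\langle D(\hat z/z^*)\rangle\le\Gamma\langle D(z/z^*)\rangle+C$.*

*Proof.* For sampling, the two periods agree, so $\hat z$ is $z$ delayed by a constant of at most $d+\tau$. A change of variable gives the bound.

For averaging, let $W_n$ be the window read at tick $t_n$. Jensen's inequality gives

$$\int_{t_n}^{t_n+\tau}e^{\beta t}D(\hat z/z^*)\,dt\le\Gamma\int_{W_n}e^{\beta t}D(z/z^*)\,dt.$$

Sum over the ticks in $(t_0-\tau,T]$. Their windows do not overlap and lie in $[t_0-H,T]$. ∎

*Proof of Theorem 2.* Let

$$X=\sum_{i,k}r\langle D(x)\rangle,\qquad Y=\sum_{i,k}w^*\langle D(v)\rangle,\qquad Q=\sum_{i,k}\langle\Delta\rangle,$$

where $\Delta(t)$ refers to the user's latest power update.

In case (a), apply (5) to each user's latest update and bound its right side by Lemma 1. Integrate, and then use Lemma 4 and (4). This gives

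$$X+Y+Q\le\rho\Gamma(X+Y)+C.$$

In case (b), let $X_0=\sum_{i,k}gw^*\langle D(x)\rangle$ and

$$X_1=\sum_k\sum_{j\ne i}g_if_{ji}\langle D(x_j)\rangle,\qquad X_2=\sum_k\sum_{j\ne i}(1-g_i)f_{ji}\langle D(x_j)\rangle,$$

where the inner sums run over ordered pairs. By (4), $X_1+X_2\le X$. The same steps applied to (6) and (7) give

$$X+X_0+Q\le\rho\Gamma(X_1+Y)+C,\qquad Y\le\Gamma X_0+\rho\Gamma X_2+C.$$

Put $E=X+Y$ in case (a) and $E=X+X_0$ in case (b). In both cases,

$$E+Q\le\rho\Gamma^2E+C,\qquad X\le E,\qquad Y\le\Gamma E+C.\tag{10}$$

Lemma 3 gives $Q\ge0$, and the bound on $\beta$ gives $\rho\Gamma^2<1$. Hence $X$ and $Y$ stay bounded as $T\to\infty$. Each signal is constant on intervals of fixed length, so $D(x(t))$ and $D(v(t))$ are $O(e^{-\beta t})$. The signals are bounded, and the stated estimate follows. The optimum $\boldsymbol p^*$ was arbitrary, so it is unique.

For synchronous joint updates, summing (5) and applying Lemma 1 and (4) directly gives the factor $\rho$. ∎

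We next allow arbitrary update times, without delays. At each of a sequence of instants, some users make joint updates, and other users may update some of their prices. In contrast to [3], the prices used in a power update need not be current.

**Theorem 5** *Consider any number of users and channels, and suppose that every user makes infinitely many joint updates. Powers and prices converge to $(\boldsymbol p^*,\boldsymbol\pi^*)$ in each of the following cases.*

*(a) Only one update occurs at each instant.*

*(b) Updates coincide arbitrarily, the initial prices satisfy (2), and each updated variable is set to the geometric mean of its old value and the value prescribed by the full update.*

The proof uses a potential obtained by conjugating the utility in the interference. Convexity in the interference is the key observation of [3], and for the rate utility this conjugate appears in [7]. Here we use the fact that a joint update is an exact block minimization of the potential. The last step is the classical argument for free-steering relaxation; see [10].

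*Proof.* For each user and channel, let $I$ be the interval of feasible SINRs, and put

$$\sigma(\gamma)=\gamma w(\gamma),\qquad\chi(\varsigma)=\max_{\gamma\in I}\,[-u(\gamma)-\varsigma/\gamma].$$

The function $\chi$ is continuous. The derivative of the bracket in $\gamma$ is $(\varsigma-\sigma(\gamma))/\gamma^2$, and $\sigma$ is nondecreasing. Thus for $\gamma\in I$,

$$\varsigma/\gamma+\chi(\varsigma)\ge-u(\gamma),\quad\text{with equality if }\varsigma=\sigma(\gamma).\tag{11}$$

Define

$$\Phi=\sum_{i,k}\big[\pi_iJ_i+\chi_i(\pi_ih_{ii}p_i)\big].$$

We use the coordinates $y=\log p$ and $\ell=\log(\pi h_{ii}p)$, with $\boldsymbol p_i\in\mathcal P_i$ and $\ell\in\log\sigma(I)$. Call each vector $\boldsymbol y_i$ and each scalar $\ell_i^k$ a *block*. The domain is a product of compact convex sets, one for each block. In case (a), the state lies in this domain once every user has made a joint update. In case (b), it does so from the start.

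The smooth part of $\Phi$ is

$$\sum_{i,k}h_{ii}^{-1}e^{\ell_i-y_i}\Big(n_0+\sum_{j\ne i}h_{ji}e^{y_j}\Big).$$

It is strictly convex, because the exponents $\ell_i-y_i$ and $\ell_i-y_i+y_j$ determine all coordinates. Each term $\chi(e^\ell)$ is also convex. Indeed, $\chi(\sigma(\gamma))=-u(\gamma)-w(\gamma)$, so by (1),

$$\chi(\sigma(\gamma'))-\chi(\sigma(\gamma))=-\int_\gamma^{\gamma'}w\,d\log\sigma\ \ge\ -w(\gamma)\log\frac{\sigma(\gamma')}{\sigma(\gamma)}.$$

This gives a supporting line at every point. Hence $\Phi$ is strictly convex, and by (11) its minimizer is $(\boldsymbol p^*,\boldsymbol\pi^*)$.

By (11), a price update minimizes $\Phi$ over $\ell_i^k$. The terms of $\Phi$ involving user $i$ are $\sum_k[\pi_iJ_i+\chi_i+p_ic_i]$, and their minimum over that user's prices is the negative of its surplus. A joint update therefore minimizes $\Phi$ over all blocks of user $i$.

In case (b), let bars denote the prescribed values, with unchanged values for variables that are not updated. Then

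$$\sqrt{\pi_i\bar\pi_i\,p_j\bar p_j}\le\tfrac12(\bar\pi_ip_j+\pi_i\bar p_j),\qquad\sqrt{\pi_i\bar\pi_i}\le\tfrac12(\pi_i+\bar\pi_i).$$

No single update changes both $\pi_i$ and $p_j$ for $j\ne i$. Using also the convexity of $\chi(e^\ell)$, we see that $\Phi$ falls by at least half the sum of the decreases that the full updates would produce separately.

Let $\delta_B(z)$ be the largest decrease of $\Phi$ available from state $z$ by changing only block $B$. This is continuous in $z$. In both cases, a step that updates $B$ lowers $\Phi$ by at least $\delta_B/2$. In particular, $\Phi$ converges along the iterates.

Let $\bar z$ be a limit point, and let $S=\{B:\delta_B(\bar z)=0\}$. The nonsmooth part of $\Phi$ is separable, so the first-order conditions for the blocks in $S$ can be added. Thus $\bar z$ is the unique minimizer of $\Phi$ among states that agree with it outside $S$.

Suppose that $S$ omits some block. Take iterates tending to $\bar z$, and follow each one until just before the next update of a block outside $S$. Along a subsequence, this is always the same block $B$, and the resulting states tend to some $z'$. The state $z'$ agrees with $\bar z$ outside $S$, and $\Phi(z')=\Phi(\bar z)$. Hence $z'=\bar z$. The decreases of $\Phi$ tend to zero, so $\delta_B(\bar z)=0$, a contradiction. Every limit point is therefore the minimizer. ∎

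### 3.2 The Dual Algorithm

The dual (DADP) algorithm of [1] replaces each budget constraint by a dual price $\mu_i\ge0$. We run it with one dual update after every power update, on the user's own clock.

**Algorithm 2 (DADP on a single time scale)**

1. *Initialization:* Start as in Algorithm 1, with any $\mu_i\ge0$.
2. *Power update:* On each channel, user $i$ maximizes $u_i^k(h_{ii}^kp/J_i^k)-(c_i^k+\mu_i)p$ over $p\in[P_i^{\min},P_i^{\max}]$.
3. *Dual update:* Immediately afterwards, it sets $\mu_i\leftarrow\max\{0,\ \mu_i+\kappa_i(\sum_kp_i^k-P_i^{\max})\}$.
4. *Price update:* As in Algorithm 1.

**Theorem 6** *Let $K\ge2$, and assume periodic timing and either (a) or (b) of Theorem 2. If every user has*

$$0<\kappa_i<\frac{(1-\rho)\,\underline w_i}{(P_i^{\max})^2},\qquad\text{where }\ \underline w_i=\min_kw_i^k\big(h_{ii}^kP_i^{\max}/n_0^k\big),$$

*then the powers and interference prices of Algorithm 2 converge geometrically to $(\boldsymbol p^*,\boldsymbol\pi^*)$ from every initialization.*

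The bound involves neither the periods nor the delays. For $u_i^k=\theta_i\log\gamma$, we have $\underline w_i=\theta_i$.

*Proof.* The power update satisfies (3), except that $\lambda$ may be negative when $p=P^{\max}$. In that case $x\ge1$, so we still have $-(x-1/x)\lambda p\ge0$. Hence (5)–(7) and (10) remain valid, and it remains to bound $Q$ from below.

Fix a user with period $\tau$. Let $\mu_n$ be the dual price used at its tick $t_n$, and let $e_n=\sum_k(p^k-p^{k*})$ after that tick. Since $\mu^*=\max\{0,\mu^*+\kappa(\sum_kp^{k*}-P^{\max})\}$,

$$|\mu_{n+1}-\mu^*|\le|\mu_n-\mu^*+\kappa e_n|.\tag{12}$$

Let $m(t)$ interpolate the values $m(t_n)=(\mu_n-\mu^*)^2/\kappa$ linearly. Squaring (12) gives

$$\sum_k\Delta^k=2(\mu_n-\mu^*)e_n\ge\tau m'(t)-\kappa e_n^2\qquad(t_n<t<t_{n+1}).$$

By (1) and (4), $r^k\ge\underline w$. The Cauchy–Schwarz inequality then gives

$$e_n^2\le\Big(\sum_k\frac{p^kp^{k*}}{r^k}\Big)\sum_kr^kD(x^k)\le\frac{(P^{\max})^2}{\underline w}\sum_kr^kD(x^k).$$

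Put $\zeta=\max_i\kappa_i(P_i^{\max})^2/\underline w_i<1-\rho$. Integration by parts gives $\langle m'\rangle\ge-\beta\langle m\rangle-C$. Thus (10) implies

$$(1-\zeta-\rho\Gamma^2)E\le\beta\sum_i\tau_i\langle m_i\rangle+C.\tag{13}$$

Taking $\beta=0$ shows that powers and interference prices converge to the optimum.

For the rate, we bound $m_i$. If user $i$'s budget is slack at the optimum, then $\mu_i^*=0$. Its dual price eventually falls by at least a fixed amount per tick until it reaches zero, so $m_i$ eventually vanishes.

If the budget is tight, some channel has $P_i^{\min}<p_i^{k*}<P_i^{\max}$, because $K\ge2$ and $0<KP_i^{\min}<P_i^{\max}$. On that channel, $\mu_n=w(\gamma)/p-c$ for all large $n$, and the same formula holds at the optimum. This expression is locally Lipschitz in $(p,J,c)$. Together with (12), this bounds $m_i(t)$, for large $t$, by a constant times $\sum_k[D(x_i^k)+D(a_i^k)+D(b_i^k)]$, evaluated at the latest power update.

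Lemmas 1 and 4 and (10) now give $\sum_i\tau_i\langle m_i\rangle\le C_1E+C$, with $C_1$ independent of $T$ and of $\beta\in[0,1]$. For sufficiently small $\beta>0$, (13) bounds $E$ uniformly in $T$. Geometric convergence follows as in Theorem 2. ∎

## 4 A Non-Convergent Example

Chazan and Miranker [11] showed how a suitable choice of outdated values can destabilize a convergent iteration. Algorithm 1 as specified in [1] has no communication delays. However, a user that changes its power without updating its price can store an outdated value. Two such users are enough to sustain an oscillation.

**Theorem 7** *For every $K\ge3$, there is a four-user network as in Section 2, with power-law utilities and all $G_i^k\in[1,2-\eta]$ for some $\eta>0$, on which Algorithm 1 has a non-convergent run. The run has no delays, makes one update at a time, and repeats a fixed finite list containing every power and price update.*

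*Proof.* First let $K=3$. We may prescribe the noise separately at each receiver, since scaling a receiver's noise and incoming gains by a common factor changes no SINR or cost.

Let $\varepsilon=10^{-3}$, $P_i^{\min}=10^{-4}$ and $P_i^{\max}=3$. The parameters $\nu,\eta>0$ will be small. Below, $i$ ranges over $\{1,2\}$.

- The direct gains and $h_{3i}^i$, $h_{i4}^i$, $h_{34}^3$ equal $1$. All other gains equal $\eta$.
- The noise at receiver $i$ on channel $i$ is $\varepsilon/(1-\varepsilon)$. At receiver 4 it is $\eta$ on channels 1 and 2, and $\nu$ on channel 3. Elsewhere it is $1$.
- User $i$ has $u'(\gamma)=\gamma^{-2+\eta}$ on channel $i$, and utility $\eta\log\gamma$ on the others.
- User 3 has utility $\log\gamma$ on every channel.
- User 4 has utility $(1-\varepsilon)^{-1}\log\gamma$ on channels 1 and 2, and $\log\gamma$ on channel 3.

*The limiting updates.* We track the prices $\pi_4^i$ and the variables

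$$z_k=p_3^k,\qquad y_i=p_i^i,\qquad q_i=1/\pi_i^i,\qquad q_3=1/\pi_4^3.$$

Prices given by (2) are bounded uniformly for small $\eta$. As $\eta\to0$, the updates of the tracked variables converge to continuous maps of the tracked variables alone, uniformly over feasible powers and bounded prices. For power updates, this holds because the limiting surplus has a unique maximizer in the tracked coordinates. With $L(z)=\varepsilon+(1-\varepsilon)z$, the limits are:

- **U1** (power of user 3): $z_k\leftarrow q_k/(1+\mu q_k)$, with the least $\mu\ge0$ for which $\sum_kz_k\le3$.
- **U2** (price $\pi_4^3$): $q_3\leftarrow\nu+z_3$.
- **U3** (price $\pi_i^i$): $q_i\leftarrow y_i$.
- **U4** (price $\pi_4^i$, then power of user $i$): $y_i\leftarrow\sqrt{y_iL(z_i)}$.

In what follows, $q_k\in[\varepsilon/3,4]$ and $y_i\in[\varepsilon/3,1.2]$. In U1 we then have $3\ge\sum_kq_k/(1+4\mu)$, while $\mu=1$ would make every $z_k<1$. Therefore

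$$\tfrac1{12}\Big(\sum_kq_k-3\Big)\le\mu\le1.\tag{14}$$

The power limits omitted from U1 and U4 are inactive in these ranges.

*Two composite operations.* Let Swap$(i)$ consist of U3 followed by $N$ repetitions of U4. As $N\to\infty$, it tends uniformly to

$$(q_i,y_i)\leftarrow(y_i,L(z_i)).\tag{15}$$

Let Settle consist of $N$ repetitions of the pair U1, U2. We use it only when $q_1,q_2\le1.2$. Put $e=\sum_kq_k-3$. If $e<0$, one repetition raises $e$ by $\nu$. If $e\ge0$, then U1 gives

$$q_3\ge z_3\ge3-q_1-q_2\ge0.6,\qquad 0\le q_k-z_k\le e.$$

By (14), $q_3-z_3=\mu q_3z_3\ge0.03e$, so the next value of $e$ lies in $[0,\,0.97e+\nu]$. Hence $0\le e\le40\nu$ after a number of repetitions depending only on $\nu$. Letting $N\to\infty$ and then $\nu\to0$, Settle tends uniformly to

$$(z_1,z_2,z_3)\leftarrow(q_1,\,q_2,\,3-q_1-q_2),\qquad q_3\leftarrow3-q_1-q_2.\tag{16}$$

*The schedule.* Let $\mathcal R$ be the region

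$$q_1,q_2\in[\varepsilon/2,\,0.5],\qquad y_1,y_2\in[0.9,\,1.1],\qquad q_3\in[0.5,\,4].$$

The other tracked variables will be overwritten before they are used. Starting from $(q_i,y_i)=(A_i,B_i)$, perform the following steps. The table shows their effect in the limits (15) and (16).

| Step | Operation | Result |
|---|---|---|
| 1 | Settle | $z_i=A_i$, $\ q_3=3-A_1-A_2$ |
| 2 | Swap(1) | $(q_1,y_1)=(B_1,L(A_1))$ |
| 3 | U1 | $z_2=A_2':=A_2/(1+\mu A_2)$, with $\mu\ge(B_1-A_1)/12$ |
| 4 | Swap(2) | $(q_2,y_2)=(B_2,L(A_2'))$ |
| 5 | Settle | $z_i=B_i$, $\ q_3=3-B_1-B_2$ |
| 6 | Swap(1), Swap(2) | $(q_1,q_2)=(L(A_1),L(A_2'))$, $\ y_i=L(B_i)$ |

Then repeat the six steps with indices 1 and 2 exchanged. This completes one cycle.

During a cycle that starts in $\mathcal R$, each $B_i$ passes twice through $L$, which contracts toward $1$. It therefore ends strictly inside $[0.9,1.1]$.

Each $A_i$ passes twice through $L$, gaining at most $0.001$ each time, and is reduced once in step 3. At that step both low values are at most $0.501$, so $\mu\ge(0.9-0.501)/12>1/31$. The reduced value is at most $0.501/(1+0.501/31)<0.494$. Thus $q_1,q_2$ end in $[\varepsilon,0.496]$, and $q_3$ ends in $[0.8,1.2]$.

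The limiting cycle therefore maps $\mathcal R$ into a compact subset of its interior. Choose $\nu$ small, then $N$ large, and then $\eta$ small. By uniform convergence, the actual cycle also maps $\mathcal R$ into itself, with $p_3^1<0.6$ after step 1 and $p_3^1>0.8$ after step 5. Append to the cycle all updates not yet used; none of them changes a tracked variable. A run started in $\mathcal R$, with the remaining prices given by (2), then oscillates forever.

For $K>3$, give the extra channels utilities $\eta\log\gamma$, cross gains $\eta$, and unit direct gains and noise. Raise each budget by $(K-3)10^{-4}$. The limiting updates are unchanged, so the same proof applies. ∎

## 5 Conclusions

For relative risk aversion in $[1,2]$, the guarantee of [1] for arbitrary schedules cannot be extended beyond two channels. With joint updates, however, the same best responses and prices reach the optimum for any number of channels, either one at a time in any order without delays, or in parallel under periodic timing with fixed delays. Under periodic timing, power-law utilities need no joint updates, and the dual algorithm needs no separation of time scales.

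We have not treated time-varying delays, rate utilities, or undamped simultaneous updates in which a general utility's powers and prices use different measurements. It also remains open whether Algorithm 1 converges under every schedule when all utilities are logarithmic.

## References

[1] J. Huang, R. Berry, and M. L. Honig, "Distributed interference compensation for multi-channel wireless networks," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2005.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 5, 2006.

[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE International Symposium on Information Theory*, 2009.

[4] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Transactions on Signal Processing*, vol. 62, no. 3, 2014.

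[5] L. Cannelli, F. Facchinei, V. Kungurtsev, and G. Scutari, "Asynchronous parallel algorithms for nonconvex optimization," *Mathematical Programming*, vol. 184, 2020.

[6] E. Karamad, R. S. Adve, and J. Chow, "Power control and interference management in dense wireless networks," arXiv:1211.2487, 2012.

[7] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

[8] J. T. Wen and M. Arcak, "A unifying passivity framework for network flow control," *IEEE Transactions on Automatic Control*, vol. 49, no. 2, 2004.

[9] X. Fan, T. Alpcan, M. Arcak, J. T. Wen, and T. Başar, "A passivity approach to game-theoretic CDMA power control," *Automatica*, vol. 42, no. 11, 2006.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

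[11] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, 1969.
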